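\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bbM}{\mathbb{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Limits for Standard and One-Bit Compressed Sensing with
Graph-Structured Sparsity: A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity lower bounds of Barik and
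Honorio for standard and one-bit compressed sensing in the weighted graph
model. One pigeonhole inequality covers the noisy, noiseless and one-bit
settings. The proof uses no entropy, divergence or coding theorem, and its
only tail bound is Markov's inequality. It applies to arbitrary estimators
and over the whole original range of parameters. As a by-product, the same
inequality on a smaller ensemble removes the logarithmic loss from the noisy
bound.
\end{abstract}

\section{Introduction}

A sparse signal can be reconstructed from far fewer linear measurements than
its dimension. Its direction can be estimated even when only the signs of the
measurements are kept~\cite{BB}. Restricting the possible supports lowers the
number of measurements further~\cite{BCDH}. Hegde, Indyk and
Schmidt~\cite{HIS} express such restrictions through a weighted graph and give
an efficient recovery algorithm.

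Barik and Honorio~\cite{BH} proved a converse for this model,
extending~\cite{BHT} to an observer who knows the design matrix. Their main
result consists of four lower bounds \cite[Theorems 2--5]{BH}. They bound a
mutual information in each setting and apply Fano's inequality. In the noisy
setting this involves an optimization over Gaussian reference measures, two
determinants and a chi-square tail bound. Other routes to noisy lower bounds
are known for unstructured sparsity. Price and Woodruff~\cite{PW} combine an
error-correcting code, the capacity of the Gaussian channel and Fano's
inequality. Venkataramanan and Johnson~\cite{VJ} avoid Fano's inequality by
estimating R\'enyi divergences over a packing set.

In this paper we prove all four bounds without these tools. Once the design is
fixed, an estimator makes one guess for each measurement vector, and a guess
can be close to only one signal of a separated ensemble. The signals therefore
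have to share the space of measurements. In the one-bit and noiseless settings
that space is a small finite set. In the noisy setting it is essentially a
ball, and a small share of the ball is unlikely because the noise has bounded
density. Table~\ref{tab} lists the results.

The principle itself is old. Its discrete form is folklore in one-bit sensing
(see~\cite{ABK}) and is the counting bound of group
testing~\cite[Theorem 3.1]{BJA}. Comparing volumes goes back to
Shannon~\cite{Sh} and is used in~\cite{DIPW} for worst-case sparse recovery.
Our Lemma~\ref{lem:pigeon} is an elementary form of the bounds by maximal
leakage~\cite{IWK,EVG}, and is related to \cite[Lemma 2.1]{VJ}. The graph and
the idea of counting stars in it come from~\cite{BHT}. Our contribution is to
show that this much suffices, also for Gaussian noise. The proofs rely on none
of the cited results.

\begin{table}[h]
\centering\small
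\caption{Necessary number of samples. Here $s$ is the sparsity and $L$ is
defined in~\eqref{eq:L}.}
\label{tab}
\begin{tabular}{llll}
\toprule
Setting & Bound in \cite{BH} & Theorems \ref{thm:noisy}--\ref{thm:onebit}
 & Theorem \ref{thm:sharp}\\
\midrule
Standard, noisy & $\Omega(L/\log s)$ & $\Omega(L/\log s)$ & $\Omega(L)$\\
Standard, noiseless & $\Omega(L/\log s)$ & $\Omega(L/\log s)$ & \\
One-bit, exact & $\Omega(L)$ & $\Omega(L)$ & \\
One-bit, approximate & $\Omega(L)$, some $\epsilon>0$
 & $\Omega(L)$, $\epsilon=1/(2\sqrt s)$ & $\Omega(L)$, $\epsilon=1/4$\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:problem} and~\ref{sec:wgm} set up the problem and the model.
The theorems are in Section~\ref{sec:main}, examples in
Section~\ref{sec:examples} and proofs in Section~\ref{sec:proof}.
Section~\ref{sec:end} concludes.

\section{Problem Description}\label{sec:problem}

\subsection{Notation}
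We write $[d]=\{1,\dots,d\}$ and $\|\cdot\|$ for the Euclidean norm.
Logarithms are natural. We set $\sign(0)=1$, and read $\bv/\|\bv\|$ as
$\mathbf 0$ when $\bv=\mathbf 0$.

\subsection{Observation Model}
The signal $\bbeta^*\in\real^d$, the design $\bX\in\real^{n\times d}$ and the
noise $\be\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ are independent. The
observer sees $\bX$ together with
\[
\by=\bX\bbeta^*+\be\quad\text{(standard)}\qquad\text{or}\qquad
\by=\sign(\bX\bbeta^*+\be)\quad\text{(one-bit)}.
\]
The noiseless case is $\sigma=0$. A \emph{Gaussian design} has i.i.d.\
$\mathcal N(0,1/n)$ entries, and a \emph{Bernoulli design} has i.i.d.\ entries
uniform on $\{\pm1/\sqrt n\}$. Standard recovery asks for
$\|\hat\bbeta-\bbeta^*\|\le C\|\be\|$. One-bit recovery asks for the direction
of $\bbeta^*$ to within a distance $\epsilon$.

\subsection{Problem Setting}
Given a non-empty family $\bbM$ of $s$-element subsets of $[d]$, let
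\begin{equation}\label{eq:F}
\calF=\bigl\{\bv\in\{0,\pm1/\sqrt s\}^d:\
\operatorname{supp}(\bv)\in\bbM\bigr\},\qquad |\calF|=2^s|\bbM|.
\end{equation}
These are unit vectors. The signal is $\bbeta^*=a\bu$, where $\bu$ is uniform
on $\calF$ and $a>0$ is a known amplitude. An \emph{estimator} is any
measurable, possibly randomized, function of $(\bX,\by)$ with values in
$\real^d$.

\section{Weighted Graph Model (WGM)}\label{sec:wgm}

Let $G$ be a graph on $[d]$ with positive integer edge weights. Its
weight-degree $\rho(G)$ is the largest number of edges of equal weight that
meet at one node.

\begin{definition}[\cite{HIS}]
The $(G,s,g,B)$-WGM is the family $\bbM$ of node sets of those forests in $G$
that have $s$ nodes, $g$ components and total weight at most $B$.
\end{definition}

By \cite[Theorem 3]{HIS}, standard recovery in this model is possible, for an
absolute constant $C$, from
\begin{equation}\label{eq:upper}
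O\Bigl(s\bigl(\log\rho(G)+\log\tfrac Bs\bigr)+g\log\tfrac dg\Bigr)
\end{equation}
Gaussian measurements. We use this only for comparison.

Call positive integers $(d,s,g,B,\rho)$ \emph{admissible} if $s>g$, $\rho$ is
even, the ratios
\[
m=\frac dg,\qquad k=\frac sg,\qquad b=\frac B{s-g}
\]
are integers, and $2(k-1)\le\rho b\le m-1$. These are requirements R1--R3
of~\cite{BH}, with the divisibility that the construction there presupposes.
The rate in the theorems of~\cite{BH} is
\begin{equation}\label{eq:L}
\begin{split}
L&=(s-g)\Bigl(\log\rho+\log\frac B{s-g}\Bigr)+g\log\frac dg
   +(s-g)\log\frac g{s-g}+s\log2\\
 &=\log\bigl(2^s\,m^g\,x^{s-g}\bigr),\qquad\text{where }
   x=\frac{\rho b}{k-1}\ge2 .
\end{split}
\end{equation}

\section{Main Results}\label{sec:main}

For all admissible parameters there is a graph $G$ on $[d]$ with
$\rho(G)=\rho$ such that the following theorems hold for the
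$(G,s,g,B)$-WGM and for every estimator $\hat\bbeta$.

\subsection{Results for Standard Compressed Sensing}

\begin{theorem}[Noisy Case]\label{thm:noisy}
Let the design be Gaussian, let $\sigma,C_0>0$, and take
$a=6C_0\sigma\sqrt{ns}$. If
\[
n\log(5+30C_0\sqrt s)\le L/2-\log4,
\]
then $\prob(\|\hat\bbeta-\bbeta^*\|>C\|\be\|)\ge\frac12$ for all $0<C\le C_0$.
\end{theorem}

\begin{theorem}[Noiseless Case]\label{thm:noiseless}
Let the design be Bernoulli, $\sigma=0$ and $a>0$. If
$n\log(s+1)\le L/2-\log2$, then $\prob(\hat\bbeta\ne\bbeta^*)\ge\frac12$.
\end{theorem}

For fixed $C_0$, both conditions eventually hold when $n\in o(L/\log s)$,
which is the range written $\tilde o(L)$ in~\cite{BH}. This gives Theorems 2
and 3 of~\cite{BH}, with the failure probability in the first raised from
$\frac1{10}$ to $\frac12$. As in~\cite{BH}, the non-zero entries in the noisy
case have size proportional to $C_0\sigma\sqrt n$.

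\subsection{Results for One-bit Compressed Sensing}

\begin{theorem}[Exact and Approximate Recovery]\label{thm:onebit}
Take any design, any $\sigma\ge0$ and any $a>0$. If $n\log2\le L/2-\log2$,
then
\[
\prob(\hat\bbeta\ne\bbeta^*)\ \ge\
\prob\Bigl(\Bigl\|\frac{\hat\bbeta}{\|\hat\bbeta\|}
-\frac{\bbeta^*}{\|\bbeta^*\|}\Bigr\|>\frac1{2\sqrt s}\Bigr)\ \ge\ \frac12 .
\]
\end{theorem}

The condition eventually holds when $n\in o(L)$, so this gives Theorems 4 and
5 of~\cite{BH}. The latter leaves $\epsilon>0$ unspecified. Its proof rests on
the minimum distance of an ensemble, which after normalization is also
$O(1/\sqrt s)$.

\subsection{A Sharper Bound}

The next result goes beyond~\cite{BH}, and the theorems above do not depend on
it.

\begin{theorem}[No Logarithmic Loss, Constant Accuracy]\label{thm:sharp}
There is a subset $\calF'\subseteq\calF$ such that the following hold when
$\bu$ is uniform on $\calF'$.
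\begin{enumerate}
\item With $a=12C_0\sigma\sqrt n$, the conclusion of Theorem~\ref{thm:noisy}
holds whenever $n\log(5+60C_0)\le L/14-\log4$.
\item The conclusion of Theorem~\ref{thm:onebit} holds with $\frac14$ in place
of $\frac1{2\sqrt s}$ whenever $n\log2\le L/14-\log2$.
\end{enumerate}
\end{theorem}

If $\rho b\ge(k-1)^2$, then $x\ge\sqrt{\rho b}$ and so
$L\ge\frac s4\log(\rho b)+g\log m$. In that range the first bound
matches~\eqref{eq:upper} up to a constant factor.

\section{Specific Examples}\label{sec:examples}

\begin{corollary}\label{cor}
Theorems~\ref{thm:noisy}--\ref{thm:onebit} hold for every non-empty family
$\bbM$ of $s$-element supports, with $L/2$ replaced by any
$H\le s\log2+\log|\bbM|$. In particular, one may take
\begin{enumerate}
\item $H=s\log2$ for tree sparsity (rooted subtrees with $s$ nodes);
\item $H=KJ\log2+K\log\frac NK$ for block sparsity ($K$ out of $N$ blocks of
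size $J$);
\item $H=s\log2+s\log\frac ds$ for regular $s$-sparsity.
\end{enumerate}
\end{corollary}

These three cases give Corollaries 1--3 of~\cite{BH}.

\section{Proof of Main Results}\label{sec:proof}

The proof has three steps.
\begin{enumerate}
\item We count the signals.
\item We bound the probability of success by the size of the space of
measurements.
\item We estimate that size in each setting.
\end{enumerate}

\subsection{Restricted Ensemble}

We use the graph of~\cite{BHT}. Split $[d]$ into $g$ groups, each a copy of
$\mathbb Z_m$. For $1\le j\le\rho b/2$, join any two nodes of a group at
cyclic distance $j$ by an edge of weight $\lceil2j/\rho\rceil$. Since
$\rho b<m$, every node has $\rho b$ neighbors, exactly $\rho$ for each of the
weights $1,\dots,b$. Hence $\rho(G)=\rho$.

Call a finite subset of $\real^d$ \emph{$(\epsilon,p)$-spread} if no closed
ball of radius $\epsilon$ contains more than a fraction $p$ of its points.

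\begin{lemma}\label{lem:count}
For any $\bbM$, the set $\calF$ is
$\bigl(\frac1{2\sqrt s},\frac1{|\calF|}\bigr)$-spread. For the WGM on the
graph above, $|\calF|\ge e^{L/2}$.
\end{lemma}

\begin{proof}
Distinct members of $\calF$ either have opposite signs in some coordinate or
have supports that differ in at least two coordinates. Their distance is thus
at least $\sqrt{2/s}$, so a ball of diameter $1/\sqrt s$ contains at most one
of them.

In each group, choose a center and $k-1$ of its neighbors. The resulting $g$
stars have $s$ nodes and weight at most $(s-g)b=B$, so their node set lies in
$\bbM$. A group offers $m\binom{\rho b}{k-1}\ge mx^{k-1}$ choices, and each
set of $k$ nodes arises from at most $k$ of them. By~\eqref{eq:F}
and~\eqref{eq:L}, $|\calF|\ge e^L/k^g$. Since $k^g\le2^s\le|\calF|$, we get
$|\calF|^2\ge e^L$.
\end{proof}

\subsection{Bound on the Success Probability}

Let $\mu$ be Lebesgue measure on $\real^n$ or counting measure on a finite
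set.

\begin{lemma}\label{lem:pigeon}
Let $\bu$ be uniform on an $(\epsilon,p)$-spread set $U$ and independent of
$\bX$. Suppose that, given $(\bX,\bu)$, the vector $\by$ has density at most
$D$ with respect to $\mu$. Then for every estimator $\hat\bu$ and every
measurable set $T$,
\[
\prob\bigl(\|\hat\bu-\bu\|\le\epsilon,\ \by\in T\bigr)\le p\,D\,\mu(T).
\]
In particular, if $\by$ takes values in a finite set $T$, then
$\prob(\|\hat\bu-\bu\|\le\epsilon)\le p\,|T|$.
\end{lemma}

\begin{proof}
Condition on $\bX$ and on the internal randomness of the estimator. Then $\bu$
is still uniform and $\hat\bu$ is a function of $\by$, so the probability is
at most
\[
\frac1{|U|}\sum_{\bv\in U}\int_T
 D\,\mathbf 1\{\|\hat\bu(\bz)-\bv\|\le\epsilon\}\,d\mu(\bz).
\]
For each $\bz$, at most $p|U|$ of the indicators equal $1$, which gives the
bound. For counting measure we can take $D=1$.
\end{proof}

\subsection{Bound on the Inference Error}

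Inequalities \eqref{eq:noiseless}--\eqref{eq:noisy} below hold whenever $\bu$
is uniform on an $(\epsilon,p)$-spread subset of $\calF$. For
Theorems~\ref{thm:noisy}--\ref{thm:onebit} we use all of $\calF$, so by
Lemma~\ref{lem:count} we may take
\[
\epsilon=\frac1{2\sqrt s},\qquad p=\frac1{|\calF|}\le e^{-L/2}.
\]

\subsubsection{Proof of Theorem~\ref{thm:noiseless} -- Noiseless Case}
Each coordinate of $\by$ is $a/\sqrt{ns}$ times a sum of $s$ signs, and such a
sum has $s+1$ possible values. Lemma~\ref{lem:pigeon} with
$\hat\bu=\hat\bbeta/a$ gives
\begin{equation}\label{eq:noiseless}
\prob(\hat\bbeta=\bbeta^*)\le p\,(s+1)^n .
\end{equation}
The hypothesis on $n$ makes this at most $\frac12$. \qed

\subsubsection{Proof of Theorem~\ref{thm:onebit} -- One-bit Case}
Here $\by\in\{\pm1\}^n$ and $\bbeta^*/\|\bbeta^*\|=\bu$.
Lemma~\ref{lem:pigeon} with $\hat\bu=\hat\bbeta/\|\hat\bbeta\|$ gives
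\begin{equation}\label{eq:onebit}
\prob(\hat\bbeta=\bbeta^*)\le\prob(\|\hat\bu-\bu\|\le\epsilon)\le p\,2^n .
\end{equation}
The hypothesis on $n$ again makes this at most $\frac12$. \qed

\subsubsection{Proof of Theorem~\ref{thm:noisy} -- Noisy Case}
The amplitude is $a=3C_0\sigma\sqrt n/\epsilon$. Let $T\subset\real^n$ be the
ball of radius $R=3(a+\sigma\sqrt n)$ about the origin. We have
$\mathbb E\|\be\|^2=n\sigma^2$ and $\mathbb E\|\by\|^2=a^2+n\sigma^2$. By
Markov's inequality, each of the events $\|\be\|>3\sigma\sqrt n$ and
$\by\notin T$ has probability at most $\frac19$. Outside the first event,
$\|\hat\bbeta-\bbeta^*\|\le C\|\be\|$ implies
$\|\hat\bbeta/a-\bu\|\le\epsilon$.

Given $(\bX,\bu)$, the density of $\by$ is at most $D=(2\pi\sigma^2)^{-n/2}$.
Also $\vol(T)\le(2\pi eR^2/n)^{n/2}$, because the density of
$\mathcal N(\mathbf 0,\frac{R^2}n\mathbf I_n)$ is at least
$(2\pi eR^2/n)^{-n/2}$ throughout $T$. Lemma~\ref{lem:pigeon} with
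$\hat\bu=\hat\bbeta/a$, together with $3\sqrt e<5$, gives
\begin{equation}\label{eq:noisy}
\prob\bigl(\|\hat\bbeta-\bbeta^*\|\le C\|\be\|\bigr)
\le\frac29+p\Bigl(\frac{\sqrt e\,R}{\sigma\sqrt n}\Bigr)^n
\le\frac29+p\Bigl(5+\frac{15C_0}\epsilon\Bigr)^n .
\end{equation}
The hypothesis on $n$ makes this at most $\frac29+\frac14<\frac12$. \qed

\medskip
All four lower bounds of~\cite{BH} are now proved.

\subsection{Specific Sparsity Structures}

\begin{proof}[Proof of Corollary~\ref{cor}]
The graph was used only through the inequality $\log|\calF|\ge L/2$, and in
general $\log|\calF|=s\log2+\log|\bbM|$. In the three examples we have,
respectively, $|\bbM|\ge1$, $|\bbM|=\binom NK\ge(N/K)^K$ and
$|\bbM|=\binom ds\ge(d/s)^s$.
\end{proof}

\subsection{Restricted Ensemble for the Sharper Bound}

Theorem~\ref{thm:sharp} follows by putting $\epsilon=\frac14$ and
$p=e^{-L/14}$ in~\eqref{eq:onebit} and~\eqref{eq:noisy}, as the next lemma
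allows. Its proof adapts two standard devices to the graph: indexing signals
by words~\cite{PW,LS}, and counting nearby words instead of extracting a
packing~\cite{DW,LS}.

\begin{lemma}
For the WGM above, $\calF$ has a $(\frac14,e^{-L/14})$-spread subset $\calF'$.
\end{lemma}

\begin{proof}
We define two subsets of $\calF$, each indexed by the words of some length $t$
over an alphabet of some size $q$.

\emph{Leaves.} In each group, fix a center with positive sign and $k-1$
disjoint sets of $\lfloor x\rfloor$ of its neighbors. For each of these sets,
a letter selects one node and its sign. Thus $t_1=s-g$ and
$q_1=2\lfloor x\rfloor\ge\max(x,4)$. A changed letter contributes at least
$2/s\ge1/t_1$ to the squared distance.

\emph{Arcs.} In each group, fix $\lfloor m/k\rfloor\ge1$ disjoint arcs of $k$
consecutive nodes. These are paths whose edges have weight $1$. For each
group, a letter selects one arc and a common sign for its nodes. Thus $t_2=g$
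and $q_2=2\lfloor m/k\rfloor\ge m/k$. A changed letter contributes at least
$2k/s\ge1/t_2$ to the squared distance.

Let $\calF'$ be the larger of the two subsets, with parameters $(q,t)$. Since
$t_2\le t_1$, we have $q\ge q_1\ge4$. Since $k\ge2$, we have
$2^kk\le8^{k-1}\le q_1^{3(k-1)/2}$. Therefore
\[
e^L=(2^kk)^g\,(m/k)^g\,x^{s-g}
\le q_1^{3t_1/2}\,q_2^{t_2}\,q_1^{t_1}\le q^{7t/2}.
\]
Different positions of a word govern disjoint coordinates. So words that
differ in $h$ positions give vectors at squared distance at least $h/t$, and
two members of $\calF'$ in a ball of radius $\frac14$ differ in at most $t/4$
positions. At most $2^tq^{t/4}\le q^{3t/4}$ words are that close to a given
word. The ball thus contains at most a fraction $q^{-t/4}\le e^{-L/14}$ of
$\calF'$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The lower bounds of~\cite{BH} follow from comparing the number of signals with
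the number, or the volume, of the likely measurement vectors. The comparison
places no restriction on the output of the estimator, whereas the
approximate-recovery lemmas of~\cite{BH} assume that it lies in the ensemble.
In the noisy case the design enters only through
$\mathbb E\|\bX\bu\|^2\le1$, so the bounds hold for every design with that
property. We have not removed the factor $\log s$ from the noiseless bound,
where it comes from the $s+1$ values that one Bernoulli measurement can take.

\end{document}
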